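# The Growth of Multiplicities in the Existence Theorem for Two-Commodity Circulations

Claude

*Autonomous unpublished manuscript*

Hassin's existence theorem for two-commodity circulations uses multisets where Hoffman's theorem uses sets. This paper classifies the multiplicities that the theorem requires, in the worst case over all bounds, on $n$-node networks from a minor-closed class of graphs. They are bounded, polynomial, intermediate or exponential, and eight families of planar graphs decide which. In the intermediate case they lie between $\exp(c\sqrt{n\log n})$ and $\exp(O(n^{1-\varepsilon}))$. For every integer $r\ge1$ we construct a class on which their logarithm has order $(n\log n)^{r/(r+1)}$.

## I. INTRODUCTION

Hoffman's theorem [8] decides the existence of a feasible circulation by one inequality for each set of nodes. Hassin [6, Theorem 2] extended it to two commodities, with lower and upper bounds on each commodity and on their sum. His inequalities count nodes and arcs with multiplicities. He puts no limit on these, and in his example, adapted from Jewell [10], they grow with the network.

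We ask how far the theorem can be strengthened by limiting the multiplicities. On a class of graphs closed under taking minors, the least admissible limit on the arc multiplicities behaves in one of four ways:

(1) It is *bounded*.

(2) It is *polynomial*, and at least linear.

(3) It is *intermediate*: at least $\exp(c\sqrt{n\log n})$ and at most $\exp(O(n^{1-\varepsilon}))$, where $c,\varepsilon>0$ depend on the class.

(4) It is *exponential*.

Eight explicit families give the lower bounds, and we prove that they account for all growth. We also show that case (3) occurs with infinitely many different exponents. Its lower bound is attained, and no single $\varepsilon$ serves all classes. The same classification holds for the denominators that integer bounds can force on a flow value.

Earlier work treats the two ends of this range. Truemper and Soun [15] characterized unimodular multicommodity networks by forbidden subgraphs. Bounded tree-depth gives bounded multiplicities, by general results on integer matrices [11]. For directed networks with two source-sink pairs, Poremba and Shepherd [13] and Debgupta, Skutella and Warode [2] determined when the cut condition suffices; the latter also study tests with bounded arc lengths. At the other end, two-commodity flow on unrestricted networks encodes linear programming [4, 9]. Hirai and Koichi [7] study fractionality in terms of the terminal weights rather than the network. We know of no published classification of the growth between these ends.

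Our parameter is an integer circuit imbalance in the sense of [5], and Lemma 1 is in the spirit of that theory. The use of long linked decompositions follows Oporowski, Oxley and Thomas [12]. Replacing part of a graph by a smaller equivalent part is familiar from kernelization [1]. The use of distinct primes in case (3) goes back to Landau's estimate for the largest order of a permutation.

Sections II and III contain definitions and linear algebra. Section IV gives the examples, and Sec. V the structural lemmas. The three thresholds are proved in Secs. VI–VIII, and the intermediate classes are constructed in Sec. IX.

## II. NOTATION AND TERMINOLOGY

Let $G=(N,A)$ be a connected graph with $n\ge2$ nodes and arbitrarily oriented edges. The vectors $(1,0),(0,1),(1,1)$ are the *directions*. A *circulation* assigns to each edge a vector $f_a=(x_a,x'_a)$, with conservation at every node. Its *flow values* are the numbers $\sigma\cdot f_a$, where $\sigma$ is a direction. It is *feasible* if

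$$d_{a\sigma}\le\sigma\cdot f_a\le k_{a\sigma}\qquad\text{for all }a,\sigma. \tag{1}$$

The bounds may have either sign. As in [6], they are tightened so that each is attained on the polygon $H_a$ defined by the six bounds of its edge.

A *potential* assigns a real vector $p_i=(t_i,t'_i)$ to each node. For $a=(i,j)$ put $p_a=p_i-p_j$. Hassin's theorem says that a feasible circulation exists if and only if

$$\sum_{a\in A}\max\{p_a\cdot f:f\in H_a\}\ge0 \tag{2}$$

for every nonnegative integer potential. To recover his formulation, write $p_a$ as a nonnegative combination of two cyclically consecutive vectors among $(1,0),(1,1),(0,1),(-1,0),(-1,-1),(0,-1)$. The coefficients are the multiplicities of $a$ in his six multisets of arcs. Their sum is

$$\|p_a\|=\max_\sigma|\det(\sigma,p_a)|.$$

We call the linear functions $\det(\sigma,p_a)$ the *forms* of $G$.

Let $\mu(G)$ be the least $m$ such that, for all bounds on $G$, the inequalities (2) with every $\|p_a\|\le m$ imply feasibility. Define $\nu(G)$ likewise by the restriction $0\le t_i,t'_i\le m$. For a single node put $\mu=\nu=1$. Throughout, $\mathcal G$ is a minor-closed class, and $\mu_{\mathcal G}(n)$, $\nu_{\mathcal G}(n)$ are the maxima over its connected members with at most $n$ nodes. Loops and parallel edges are ignored in deciding membership. Constants may depend on $\mathcal G$.

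A *scheme* is a multigraph with a direction on each edge. A *solution* is a potential in which every $p_a$ is a multiple, possibly zero, of the direction of $a$. A scheme *on* $G$ has node set $N$ and uses copies of edges of $G$. Two copies with different directions force their ends to coincide.

A nonconstant potential is *rigid* on $G$ if, up to scaling and translation, it is the only solution of some scheme on $G$. It is *primitive* if it is integer and the coordinates of its differences have greatest common divisor one.

A graph is *series-parallel* if it has no $K_4$ minor. We write $H/Y$ for $H$ with its nodes in $Y$ identified. For a node set $U$, a *$U$-bridge* is either an edge with both ends in $U$, or a component of $H-U$ together with the edges joining it to $U$.

The *height* of a rational subspace is the least $h\ge2$ such that it is spanned by integer vectors with entries at most $h$ in absolute value. In bounded dimension, Cramer's rule shows that orthogonal complements, coordinate projections, and arbitrary sums and intersections of spaces of height at most $h$ have height $h^{O(1)}$.

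## III. RIGID POTENTIALS

**Lemma 1.** (a) Over the primitive rigid potentials of $G$, the largest $\|p_a\|$ is $\mu(G)$, and the largest coordinate of a difference $p_i-p_j$ is $\nu(G)$.

(b) $\mu(G)$ is the least $m$ such that every feasible system (1) with integer bounds has a feasible circulation in which each flow value has denominator at most $m$.

*Proof:* (a) The hyperplanes on which the forms vanish divide the potentials, modulo translation, into pointed cones. The left side of (2) is linear on each cone, and the extreme rays are rigid. Hence the primitive rigid potentials suffice.

Conversely, let $p$ be primitive and rigid. Let $H$ be the hexagon given by $|\sigma\cdot f|\le1$ for all $\sigma$. Choose $g_a$ in the relative interior of the face of $H$ maximizing $p_a\cdot f$, and put $H_a=H-g_a$. The left side of (2) is then nonnegative for every potential $q$. It vanishes at $p$, and if it vanishes at $q$, then every form that is zero at $p$ is zero at $q$. For integer $q$ this makes $q$ a translate of an integer multiple of $p$.

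Suppose $p$ exceeds the proposed limit. Up to translation, finitely many nonconstant potentials obey the limit, and all satisfy (2) strictly. Translate one $H_a$ with $p_a\ne0$ by $-\eta p_a$. For small $\eta>0$ they still satisfy (2), but $p$ does not.

(b) A relation $\sum y_{a\sigma}\,\sigma\cdot f_a=0$ holds for all circulations exactly when the vectors $\sum_\sigma y_{a\sigma}\sigma$ are the differences $p_a$ of a potential. Thus a relation with minimal support either joins the three flow values of one edge, or comes from a rigid potential and uses at most two directions per edge. Conversely, a rigid potential written with the fewest directions gives a minimal relation. Any two directions form a basis of $\mathbb Z^2$. So for primitive $p$ the coefficients are coprime integers with $|y_{a\sigma}|\le\|p_a\|$, and on any edge equality can be arranged for one $\sigma$.

At a vertex of the feasible polytope, each flow value is at a bound or is tied by a minimal relation to values at their bounds. Its denominator is therefore at most $\mu(G)$. For the converse, take a minimal relation with a coefficient $\pm\mu(G)$. Its other flow values are independent. Fix them at integers whose weighted sum is prime to $\mu(G)$, and make all remaining bounds wide. ∎

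A rigid potential is determined by $2n-3$ equations, each of Euclidean norm at most two. Lemma 1 and Hadamard's inequality give

$$\mu(G)/2\le\nu(G)\le n\mu(G),\qquad \nu(G)\le4^n. \tag{3}$$

The cones in the proof also show that the solutions of any scheme on $G$ are spanned by constants and rigid potentials.

Given a rigid $p$ and a scheme determining it, contract the edges of $G$ with $p_a=0$, and discard loops and duplicates. We call the resulting simple scheme a *core* of $p$. It still determines $p$, so

$$\text{a nonconstant solution of a core is nonzero on every edge.} \tag{4}$$

In particular, a core has no cut node.

Part (a) of the next lemma belongs to the unimodular theory [15]; we include a short proof.

**Lemma 2.** (a) If $G$ is series-parallel, then $\mu(G)=1$.

(b) Suppose a set of forms of $G$ vanishes simultaneously only on constant potentials. If these forms are integers at $q$, then every $\mu(G)!\,q_a$ is integer. In particular, let $Y$ be a nonempty set of nodes of a connected scheme $S$, and suppose that no nonzero solution vanishes on $Y$. If a solution $p$ is integer on $Y$, then $\mu(S/Y)!\,p$ is integer.

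(c) Let $S$ be a connected scheme with $m$ edges such that $S/Y$ is series-parallel. The restrictions of its solutions to $Y$ are defined by integer equations with coefficients $O(m)$. Their restrictions to any set $U\supseteq Y$ of bounded size form a space of height $(m+1)^{O(1)}$.

*Proof:* (a) Take a primitive rigid potential, contract its zero edges and simplify, leaving $n'$ nodes. A core needs at least $2n'-3$ edges. A simple series-parallel graph has at most that many, with equality only if it is built from an edge by pasting triangles along edges [3]. Hence the core is the whole contracted graph, and its equations are independent. So no triangle has three parallel sides, and every triangle uses all three directions. Its sides then have equal norms. All edges therefore have the same norm, which is one by primitivity.

(b) Fix one node at the origin and choose a basis of forms from the given set. Each vector of the dual basis is rigid. It is thus a primitive rigid potential divided by an integer of absolute value at most $\mu(G)$. This proves the first statement.

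For the second, let $q$ be the potential on $S/Y$ that is zero at the identified node and equals $p$ elsewhere. The equations of $S$ equate forms of $q$ to linear functions of $p|_Y$ with coefficients $0,\pm1$, so the first statement applies.

(c) If $Y$ is empty, replace it by any single node, adding that node to $U$. Write the equations as in (b). Choose a maximal independent set of their forms and extend it to a basis, treating the values of the added forms as free parameters. By (a), every form is $0$ or $\pm1$ on each dual basis vector. The remaining equations therefore become conditions on $p|_Y$ alone, with integer coefficients $O(m)$. Each coordinate of $q$ is a linear function of $p|_Y$ and the free parameters, with integer coefficients $O(m^2)$. ∎

## IV. EIGHT FAMILIES OF NETWORKS

A *fan* of length $k$ consists of a *rim* path $v_0\cdots v_k$, a *hub* $z$, and the *spokes* $zv_i$. A *double fan* has a second hub $z'$ joined to every $v_i$. A *ladder* of length $k$ consists of paths $u_0\cdots u_k$ and $v_0\cdots v_k$ and the *rungs* $u_iv_i$. A *diamond* between two nodes consists of two new adjacent nodes, each joined to both. Define:

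- $F_1(k)$: a fan of length $k$ with every spoke replaced by a diamond.
- $F_2(k)$: a fan of length $k$ with every rim edge replaced by a diamond.
- $F_3(k)$: a cycle $zv_0\cdots v_kz$ and nodes $w_1,\dots,w_k$, with $w_i$ joined to $v_{i-1},v_i,z$.
- $F_4(k)$: pairs $\{u_i,v_i\}$, $0\le i\le k$, with all four edges between consecutive pairs, and the edges $u_0v_0$, $u_kv_k$.
- $F_5(k)$: $k$ ladders of length $k$ that share $u_0$ and $u_k$ and are otherwise disjoint.
- $F_6(k)$: $k$ double fans of length $k$ that share only $z$, and a new node joined to their second hubs.
- $F_7(k)$: a double fan of length $k$.
- $F_8(k)$: a ladder of length $k$ with the additional edge $u_0u_k$.

Each $F_j(k)$ is planar and is a minor of $F_j(k+1)$. We say that $\mathcal G$ *contains* $F_j$ if it contains every $F_j(k)$. Jewell's networks have long double fans as minors.

**Lemma 3.** There is $c>0$ such that, for all large $n$, $\mu_{\mathcal G}(n)$ is at least

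(a) $2^{cn}$ if $\mathcal G$ contains one of $F_1,\dots,F_4$;

(b) $cn$ if $\mathcal G$ contains $F_7$ or $F_8$;

(c) $\exp(c\sqrt{n\log n})$ if $\mathcal G$ contains $F_5$ or $F_6$.

If $\mathcal G$ contains all ladders, then $\nu_{\mathcal G}(n)\ge cn$.

*Proof:* We exhibit rigid potentials, identifying nodes with their positions, and use Lemma 1 and (3). A node is determined by earlier nodes if it coincides with an earlier neighbor, or is joined to earlier nodes along two different directions.

(a) Place a diamond between $(0,0)$ and $(\alpha,\beta)$, with inner nodes $(\alpha,0)$ and $(0,\beta)$. Giving its inner edge the direction $(1,1)$ forces $\beta=-\alpha$. So a diamond can act as an edge with the new direction $(1,-1)$. It can also act as an ordinary edge, by making its inner nodes coincide with one end.

In $F_1$ and $F_2$ put $z=(0,0)$ and $v_{2j}=2^{-j}(1,0)$. Put $v_{2j+1}=2^{-j-1}(1,-1)$ in $F_1$, and $v_{2j+1}=2^{-j-1}(1,1)$ in $F_2$.

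In $F_3$ put $z=(0,0)$ and $v_0=(1,1)$. From $v_{i-1}=(\alpha,\beta)$ construct $w_i=(\alpha,0)$ and $v_i=(\alpha+\beta,\beta)$. Exchanging the coordinates at alternate steps produces the Fibonacci numbers.

In $F_4$ start with $u_0-v_0=(1,1)$. Let each pair complete a parallelogram of which the preceding pair is a diagonal. Sides along $(1,0),(0,1)$ turn the diagonal $(\alpha,\beta)$ into $(-\alpha,\beta)$. Sides along $(1,0),(1,1)$ turn this into $(\alpha+2\beta,\beta)$. Alternate this double step with its mirror image.

In all four cases two nonzero differences have an exponential ratio.

(b) On a ladder put $u_i=(\lceil i/2\rceil,0)$ and $v_i=(\lfloor i/2\rfloor+1,1)$. Starting from the first rung, each node is determined by earlier ones. This settles $F_8$ and the claim about $\nu$.

On $F_7(2q-1)$ let $v_0=z=(0,0)$ and $z'=(\alpha,\beta)$. The points $v_i=\beta(\lceil i/2\rceil,\ i\bmod2)$ are determined successively, each by its predecessor and a horizontal spoke. Requiring $v_{2q-1}=z'$ forces $\alpha=q\beta$.

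(c) Use one ladder of length $2q$, or one double fan of length $2q-1$, for each prime $q\le x$. Scale the ladder so that $u_{2q}=(1,0)$. Scale the double fan so that $z'=(1,1/q)$, and join $z'$ vertically to the new node, placed at $(1,0)$. Contract a spare double fan to obtain a horizontal edge from that node to $z$.

In both cases the potential is rigid, and making it integer requires multiplication by every prime up to $x$. By Chebyshev's estimates there are $O(x^2/\log x)$ nodes, and the logarithm of the product is $\Theta(x)$. ∎

## V. STRANDS

Call $\mathcal G$ *tame* if it contains none of $F_1,\dots,F_4$. In this section $\mathcal G$ is tame, and $k$ is such that $F_1(k),\dots,F_4(k)\notin\mathcal G$.

Graphs excluding a fixed planar minor have bounded branch-width [14]. Thus there is a constant $b$ such that the edges of any $D\in\mathcal G$ are the leaves of a rooted binary tree with the following property: the edges below any tree vertex share at most $b$ nodes with the other edges. Below, "many" means a number that can be made as large as desired by increasing the constant being chosen.

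A *strand* in $D$ consists of edge-disjoint subgraphs $S_1,\dots,S_m$, its *pieces*, and disjoint node sets $Y,T_0,\dots,T_m$. The nodes of $Y$ are its *hubs*. We require $|Y|\le b$, that the $T_i$ have a common size $\rho$ with $1\le\rho\le b$, and the following:

- $S_i$ contains its *boundary* $Y\cup T_{i-1}\cup T_i$, and no other node of $S_i$ meets an edge outside $S_i$.
- For $0<i<m$, the nodes of $T_i$ meet only edges of $S_i$ and $S_{i+1}$.
- $S_i-Y$ is connected, every hub has a neighbor in it, and no edge of $S_i$ has both ends in $Y$.
- $S_i-Y$ contains $\rho$ disjoint paths from $T_{i-1}$ to $T_i$.

These paths concatenate into $\rho$ *rails*. Any run of consecutive pieces is again a strand.

We shall use three relations "$U$ *covers* $H$" between node sets and edge sets of $D$. Each has these properties:

- If $U$ covers $H$, then every superset of $U$ covers every subset of $H$.
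- If $U$ covers each $U$-bridge of $H$, then it covers $H$.
- An edge is covered by its ends.

A piece is *bad* if its boundary does not cover it.

**Lemma 4.** For every $\ell$ there is $\Lambda$ such that, for any $D\in\mathcal G$ and any such relation, one of the following holds:

(i) At most $\Lambda$ nodes cover $D$.

(ii) Some set $Z$ of at most $b$ nodes fails to cover $\ell$ of its bridges.

(iii) Some strand has $\ell$ bad pieces.

*Proof:* Let $\lambda(H)$ be the least size of a set covering $H$. If disjoint edge sets $H,H'$ share at most $b$ nodes, then $\lambda(H\cup H')\le\lambda(H)+\lambda(H')+b$.

A *chain* is an ordered partition $D_0,\dots,D_{m+1}$ of the edges whose *segments* $D_1,\dots,D_m$ all have $\lambda>2b$. Let $X_i$ be the set of nodes meeting both $D_0\cup\dots\cup D_i$ and its complement. The *width* is $\max|X_i|$. Merging consecutive parts gives another chain.

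Put $\Lambda_0=2$ and $\Lambda_m=2\Lambda_{m-1}+4b$. Suppose the edges below a tree vertex have $\lambda>\Lambda_m$. Choose a lowest descendant with $\lambda>\Lambda_{m-1}$. Its value is at most $2\Lambda_{m-1}+b$, so the difference of the two edge sets has $\lambda>2b$. Repeating this, we see that if (i) fails, there is a chain of width at most $b$ with many segments.

Next we link the chain. Let its width be $b'$, and choose many long blocks of segments, separated by single segments. If no block has $b'$ disjoint paths between its first and last sets $X_i$, Menger's theorem splits every block along fewer than $b'$ nodes. These splits give a long chain of smaller width. By induction on the width, we may assume that there are disjoint paths from $X_0$ to $X_m$ such that each $X_i$ consists of one node from each path.

By Ramsey's theorem and merging, each path meets the $X_i$ either always in the same node or always in different nodes. Let $Z$ consist of the nodes of the first kind, and call the other paths rails. A $Z$-bridge of $D_i$ either contains parts of rails or is a $Z$-bridge of $D$. For a union of consecutive segments, record which rails lie in a common bridge and which nodes of $Z$ that bridge contains. A second application of Ramsey's theorem makes this record the same for all segments. The bridges containing rails now form at most $b$ strands.

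Since $X_{i-1}\cup X_i$ does not cover $D_i$, it fails to cover some $Z$-bridge of $D_i$. That bridge is a bad piece, or a bridge of $D$ not covered by $Z$. With $(b+1)\ell$ segments we obtain (ii) or (iii). ∎

In the next lemma, 2-connected means that any two edges lie on a common cycle.

**Lemma 5.** Let $e,f$ be distinct edges of a 2-connected multigraph $H$ with a $K_4$ minor. Then $H$ has one of these minors, retaining $e$ and $f$:

- $K_4$ with $e,f$ adjacent;
- $K_4$ with $e,f$ opposite;
- $e$, $f$ and a diamond in parallel;
- a triangle with sides $e$, $f$ and a diamond.

*Proof:* Suppose $H$ is simple and 3-connected, and take a cycle through $e,f$. Either a node off the cycle has three paths to it that share only that node, or the cycle is Hamiltonian and has two crossing chords. So the cycle lies in a subdivision of $K_4$, which gives the first, second or fourth minor.

Otherwise $H$ is a 2-sum of smaller 2-connected graphs $H_1,H_2$ along an edge $g$, and we may assume that $H_1$ has a $K_4$ minor. If $H_2$ contains at most one of $e,f$, reduce $H_2-g$ to a single edge, keeping that one if present, and use induction.

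If $H_2$ contains both, reduce $H_1$ by induction to a $K_4$ through $g$. Reduce $H_2$ to a 2-connected graph with edges $e,f,g$, using Tutte's theorem that any further edge can be either deleted or contracted while preserving 2-connectedness. This graph is a triangle or three parallel edges. ∎

A strand is *serial* if it has one rail and no hub. It is *narrow* if it has two rails and no hub, or one rail and at least one hub. In a narrow strand, identify the hubs, if any. Each $Y\cup T_i$ then becomes an *end pair* $e_i$. Let $S_i^+$ be $S_i/Y$ with $e_{i-1}$ and $e_i$ added as edges. A *pendant part* of a piece is a nonempty set of nonboundary nodes with only one neighbor outside it.

**Lemma 6.** There is $\ell_0$ such that every strand with more than $\ell_0$ pieces in a member of $\mathcal G$ is serial or narrow. In a narrow strand without pendant parts, all but at most $\ell_0$ of the graphs $S_i^+$ are series-parallel.

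*Proof:* A *link* is a path in a piece from a rail to another rail or to a hub, with no inner node on a rail or in $Y$. Suppose the strand is neither serial nor narrow. By connectedness, each piece has a rail $Q$ linked both to another rail $P$ and to a third rail or hub $R$. The same triple occurs in many pieces.

Take these pieces in groups of three, using a $P$–$Q$ link, a $Q$–$R$ link and a $P$–$Q$ link in turn. Contract $R$ to $z$, contract $Q$ within each group to a node $w_j$, and contract $P$ between groups to a node $v_j$. This gives $F_3(k)$, with two extra groups supplying $zv_0$ and $zv_k$.

Now let the strand be narrow and without pendant parts. The rails and the two added edges form a cycle of $S_i^+$ through its whole boundary. The identified hub is not a cut node, since $S_i-Y$ is connected. Any other cut node would give a pendant part. So $S_i^+$ is 2-connected.

The hubs can be identified in a minor of $D$, by contracting the first piece and discarding the second. Regard the resulting hub as a rail of length zero. A piece can be *erased* by contracting its rails and deleting its other edges. It can instead be reduced to a *rung*, by also keeping one link as an edge, or to a *step*, by leaving one rail edge uncontracted.

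If many $S_i^+$ have $K_4$ minors, then many have the same outcome in Lemma 5. If $e,f$ are opposite, erasing the other pieces gives $F_4(k)$. In the other three cases form many *units*, each consisting respectively of

- a piece with $e,f$ adjacent;
- a step followed by a parallel diamond;
- a diamond in series with $e,f$, followed by a rung.

Erase the pieces between units. The two end pairs of a unit share one node, its *pivot*, and their other two nodes are joined by a path avoiding the pivot. These paths and pivots concatenate into two new rails. At least half of the pivots lie on the same rail. Erase the other units, so that this rail becomes a single node $z$. We obtain $F_3(k)$, $F_1(k)$ or $F_2(k)$, respectively. In every case spare pieces at the ends supply the end edges. This contradicts tameness. ∎

A *port* of a scheme is an ordered pair of nodes, which are called *terminals*. The *response* of the scheme is the space of tuples $(p_i-p_j)$, indexed by the ports, that arise from solutions. A scheme is *reduced* if no nonempty sequence of edge deletions and contractions preserves its response.

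**Lemma 7.** For all $r,\ell$ there is $\Lambda$ with the following property. Let $D\in\mathcal G$ be reduced, with $r$ ports, and suppose that no set of at most $\Lambda$ nodes covers it. Then $D$ has a narrow strand with $\ell$ bad pieces, with no terminal except possibly hubs, and with every $S_i^+$ series-parallel.

*Proof:* A $Z$-bridge with no terminal outside $Z$ merely confines $p|_Z$ to a subspace. At most $2|Z|$ such subspaces define the intersection of all of them, and the other such bridges could be deleted. Hence there are at most $2|Z|+2r$ bridges, and Lemma 4 gives a strand with many bad pieces.

A terminal that is not a hub lies in at most two pieces, so we may pass to a run avoiding such terminals. This run has no pendant part, since one could be deleted.

The run is not serial. Indeed, three consecutive serial pieces confine their end-to-end differences to three subspaces of the plane. One of these lies in the sum of the other two, so its piece could be contracted.

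Now apply Lemma 6 and pass to a shorter run. ∎

## VI. BOUNDED MULTIPLICITIES

**Theorem 1.** For a minor-closed class $\mathcal G$, the function $\mu_{\mathcal G}$ is bounded if and only if $\mathcal G$ contains none of $F_1,F_2,F_3,F_4,F_7,F_8$. The function $\nu_{\mathcal G}$ is bounded if and only if $\mathcal G$ contains none of $F_1,F_2,F_3,F_7$ and omits some ladder. Either function, if unbounded, is $\Omega(n)$.

*Proof:* (a) *Necessity*, and the last statement, follow from Lemma 3 and (3).

(b) *Sufficiency.* Consider reduced schemes $D$ with two ports such that $D$, with its ports added as edges, belongs to $\mathcal G$. We claim that they have boundedly many nonisolated nodes.

Say that $U$ covers $H$ if it contains all nodes of $H$. If the claim fails, Lemma 7 gives a long narrow strand $S_1,\dots,S_m$. It has at most one hub, since otherwise contracting $S_i-Y$ for alternate $i$ gives a long double fan.

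Order the end pairs consistently along the rails. Let $R_j$ be the response of $S_1\cup\dots\cup S_j$ at the ports $e_0,e_j$. With these ports added as edges, this graph is series-parallel, being a subgraph of the graphs $S_i^+$ pasted along edges. Its solutions are spanned by constants and rigid potentials. By Lemma 2(a), $R_j$ is therefore spanned by vectors in $\{0,\pm1\}^4$. Hence $R_i=R_j$ for some $i<j$.

We show that erasing $S_{i+1},\dots,S_j$ preserves the response of $D$.

If there is a hub, then $R_j$ specifies exactly which potentials on $Y\cup T_0\cup T_j$ extend over the first $j$ pieces. So nothing changes.

If there are two rails, no path outside the strand, even one using ports, joins $T_0$ to $T_m$. Such a path, together with the rails and the links in alternate pieces, would give a large member of $F_8$. Consequently, after the first $j$ pieces are removed and the ports added, the components meeting $T_j$ do not meet $T_0$. They can be translated together without changing any port difference. Again only $R_j$ matters.

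This contradicts reducedness and proves the claim. Hence only finitely many responses occur.

Now let $p$ be primitive and rigid on $G\in\mathcal G$. Take a scheme determining $p$, with two edges $e,f$ of $G$ as ports and $p_e\ne0$. Its response is the line through $(p_e,p_f)$, and reduction preserves this line. So all ratios of nonzero coordinates of the vectors $p_a$ lie in a fixed finite set. By primitivity, these coordinates are bounded.

For $\nu$, note that $F_4$ and strands with two rails contain long ladders, so neither occurs. The ports were used as edges only in the case of two rails. The same proof therefore applies with arbitrary pairs of nodes as ports, and it bounds every $p_i-p_j$. ∎

**Example.** On subgraphs of wheels both parameters are bounded. On outerplanar graphs $\mu=1$, while $\nu$ grows linearly.

## VII. SUBEXPONENTIAL MULTIPLICITIES

**Lemma 8.** Let $\mathcal G$ be tame and $r$ fixed. For a scheme in $\mathcal G$ with $n\ge2$ nodes, the restrictions of its solutions to any $r$ nodes form a space of height $n^{O(1)}$.

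*Proof:* Join one of the $r$ nodes to the others by ports. It suffices to bound the height of the response, so assume that the scheme $D$ is reduced.

Say that $U$ covers $H$ if for each $U$-bridge $B$ of $H$ there is $Y\subseteq U$ such that $B/Y$ is series-parallel. A piece with $S_i^+$ series-parallel is not bad. By Lemma 7, a set $U$ of bounded size covers $D$. Add the terminals to $U$. By Lemma 2(c), each $U$-bridge confines $p|_U$ to a space of polynomial height. Intersect these spaces and take the port differences. ∎

**Theorem 2.** For a minor-closed class $\mathcal G$, we have $\mu_{\mathcal G}(n)=2^{o(n)}$ if and only if $\mathcal G$ contains none of $F_1,\dots,F_4$. In that case $\mu_{\mathcal G}(n)\le\exp(O(n^{1-\varepsilon}))$ for some $\varepsilon>0$. Otherwise $\mu_{\mathcal G}(n)=2^{\Theta(n)}$. The same holds for $\nu_{\mathcal G}$.

*Proof:* (a) *Necessity*, and the exponential case, follow from Lemma 3 and (3).

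(b) *Sufficiency.* Let $D$ be a core of a rigid potential. It is simple and has bounded branch-width, so it has $O(n)$ edges. Let $2\le s\le n$.

Cut the binary tree of Sec. V in $O(n/s)$ places, so that each subtree carries at most $s$ edges of $D$ and is incident with at most three cuts. To do this, repeatedly detach a lowest subtree carrying at least $s/2$ edges, and then also cut around the lowest common ancestors of the cuts.

This divides $D$ into parts. Let $U$ consist of the nodes lying in more than one part, together with the ends of one edge. Then $|U|=O(n/s)$, and each part contains at most $3b+2$ nodes of $U$. By (4), a solution is determined by its restriction to $U$.

By Lemma 8, there is an integer constant $c$ with two properties. First, the conditions that a part imposes on its nodes in $U$ are integer equations with coefficients at most $s^c$ in absolute value. Second, every other coordinate in that part is expressed through those nodes by one such equation.

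Fix a node of $U$ at the origin. By Cramer's rule and Hadamard's inequality, some nonconstant solution is integer on $U$, with entries at most $\exp(O((n/s)\log s))$ there. Multiplication by $(s^c)!$ makes it integer everywhere. Hence

$$\log\nu_{\mathcal G}(n)=O\big((n/s+s^c)\log s\big).$$

Take $s=\lceil n^{1/(c+1)}\rceil$ and use (3). ∎

## VIII. POLYNOMIAL MULTIPLICITIES

Lemma 8 bounds each ratio of coordinates by a polynomial, but not the common denominator of all the ratios. We now show that only $F_5$ and $F_6$ can make that denominator superpolynomial.

**Theorem 3.** For a minor-closed class $\mathcal G$, we have $\mu_{\mathcal G}(n)=n^{O(1)}$ if and only if $\mathcal G$ contains none of $F_1,\dots,F_6$. Otherwise $\mu_{\mathcal G}(n)\ge\exp(c\sqrt{n\log n})$ for some $c>0$ and all large $n$. The same holds for $\nu_{\mathcal G}$.

*Proof:* (a) *Necessity*, and the lower bound, follow from Lemma 3 and (3).

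(b) *Sufficiency.* Choose $k$ with $F_1(k),\dots,F_6(k)\notin\mathcal G$, and let $k'$ be large compared with $k$ and $b$. By Theorem 1, $\mu$ is at most some constant $M$ on the members of $\mathcal G$ that have neither $F_7(k')$ nor $F_8(k')$ as a minor. Put $K=M!$.

Let $D$ be a core of a primitive rigid potential $p$. Say that $U$ covers $H$ if, for every solution $q$ of $D$ that is integer on $U$, the potential $Kq$ is integer on $H$. By (4) and Lemma 2(b):

$(*)$ If a connected subgraph $B$ omits some edge of $D$, meets the other edges only in its node set $Y$, and has $\mu(B/Y)\le M$, then $Y$ covers $B$.

Apply Lemma 4 with a large $\ell$.

*Case 1. A set $U$ of bounded size covers $D$.* Then $p$ is not constant on $U$, for otherwise arbitrarily small multiples of a translate of $p$ would vanish there. Fix $u\in U$ and any node $i$. Lemma 8 gives a nonconstant solution $q$ with integer entries of size $n^{O(1)}$ on $U\cup\{i\}$. Since $Kq$ is integer, it is a translate of a nonzero integer multiple of $p$. Thus $p_i-p_u$ has size $n^{O(1)}$, as required.

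It remains to exclude the other two cases.

*Case 2. A strand has many bad pieces.* In a strand without hubs, call a piece *loose* if it has a nonconstant solution that is constant on each of $T_{i-1}$ and $T_i$. At most two pieces are loose. Otherwise the end-to-end displacements of three such solutions are linearly dependent. A nontrivial combination with total displacement zero extends to $D$, by constants on the intervening pieces and by zero elsewhere. This contradicts (4).

In a serial strand $p$ itself makes every piece loose. So by Lemma 6 the strand is narrow. Since $D$ has no cut node, Lemma 6 also shows that many bad pieces have $S_i^+$ series-parallel.

If there are hubs, contracting the two added edges of $S_i^+$ identifies the whole boundary. By Lemma 2(a) and $(*)$, the piece is not bad.

If there are two rails, choose such a piece that is not loose. The forms of its equations, with all forms of the two added edges, vanish simultaneously only on constants. Lemma 2(a) and (b), applied to $S_i^+$, again show that the piece is not bad. Both alternatives are contradictory.

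*Case 3. A set $Z$ of at most $b$ nodes fails to cover many of its bridges.* Many of these bridges meet $Z$ in the same set $Y$. None is a single edge, and $|Y|\ge2$ since $D$ has no cut node.

Let $B$ be one of them. Contracting another shows that $B/Y\in\mathcal G$. By $(*)$, $B/Y$ has $F_7(k')$ or $F_8(k')$ as a minor. Extend the branch sets of this minor to a partition of the nodes of $B/Y$. Choose a union $W$ of branch sets, avoiding the identified node, as follows:

- For $F_7$, take one hub and a subpath containing at least a third of the rim.
- For $F_8$, take at least $k'/3$ consecutive rungs, excluding the first and the last.

The complement of $W$ in $B/Y$ is connected. In the first case it is adjacent to every rim set of $W$, and in the second to both end rungs of $W$.

Since $D$ has no cut node, $B$ contains two disjoint paths from $Y$ to $W$, each meeting $Y$ and $W$ only at its ends. Grow these paths, without their last nodes, and the other nodes of $Y$ into a partition of $B-W$ into connected sets $N_u$, with $u\in N_u$ for each $u\in Y$. At least two of these sets are adjacent to $W$.

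For $F_7$, some $N_u$ is adjacent to at least $k'/(3b)$ rim sets of $W$, and another set $N_{u'}$ is adjacent to $W$. If $N_{u'}$ is not adjacent to the hub of $W$, add a rim set adjacent to $N_{u'}$ to that hub, and keep the side of the rim with more sets adjacent to $N_u$. After deletions and contractions, $B$ becomes a double fan of length $k$ with first hub $u$ and with its second hub joined to $u'$.

For $F_8$, there are distinct $u,u'$ such that $N_u$ and $N_{u'}$ are adjacent to rungs at least half the length of $W$ apart. This is clear if different sets are adjacent to the two end rungs. Otherwise one set is adjacent to both, and a second set is adjacent to some rung, which is far from one end. After deletions and contractions, $B$ becomes a ladder of length $k$ with $u_0=u$ and $u_k=u'$.

Among many bridges, $k$ have the same outcome and the same ordered pair $(u,u')$. Together they give $F_6(k)$ or $F_5(k)$, a contradiction. ∎

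**Example.** Suppose a bounded number of nodes meets all cycles of each member of $\mathcal G$, as in Jewell's networks. Each of $F_1,\dots,F_6$ has members with arbitrarily many disjoint cycles. Hence polynomial multiplicities suffice.

## IX. INTERMEDIATE GROWTH

Fix $r\ge1$. Let $\mathcal K_r$ consist of the graphs which, after isolated nodes are added if necessary, have distinct nodes $u,u'$ with the following property. Each component $C$ left by deleting $u,u'$ has a node set $T$ such that $C-T$ is a forest and either

(i) $2|T|\le r$, or

(ii) $2|T|=r+1$, and $u'$ has no neighbor in $C$ except possibly one node of $T$.

This class is minor-closed. Only two contractions need comment. Contracting the edge from $u'$ to $T$ in (ii) leads to (i). After contracting $uu'$, call the merged node $u$ and add an isolated $u'$.

The class is also tame. Deleting two nodes from a large member of $F_1,\dots,F_4$ leaves a component with many disjoint cycles.

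**Theorem 4.** For every fixed integer $r\ge1$, both $\log\mu_{\mathcal K_r}(n)$ and $\log\nu_{\mathcal K_r}(n)$ are

$$\Theta\big((n\log n)^{r/(r+1)}\big).$$

*Proof:* By (3) it suffices to treat $\nu$.

(a) *Lower bound.* Put $u=(0,0)$ and $u'=(1,0)$, joined by a horizontal edge. We first show that a path, joined to $u$ and to given nodes, can impose any homogeneous integer equation on their coordinates.

Suppose the path has reached $(s,0)$, and $(\alpha,\beta)$ is a given node. Each of the following continuations is determined by the path edges and by edges to $u$ or to the given node:

$$(s,0)\to(s+\beta,\beta)\to(s+\beta,0),$$
$$(s,0)\to(s,\beta)\to(s-\beta,0),$$
$$(s,0)\to(s,s)\to(0,s).$$

Their mirror images add or subtract $\alpha$, and return to the first axis. Make the first and last nodes of the path coincide with $u$. This imposes an equation $\sum c_j\xi_j=0$ on the coordinates $\xi_j$, using $O(\sum|c_j|)$ nodes.

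For a prime $q$, put $m=\lceil q^{1/r}\rceil$ and write $q=\sum_{j<r}c_jm^j$ with $0\le c_j\le m$. If $r$ is even, take a set $T$ of $r/2$ new nodes with coordinates $\xi_0,\dots,\xi_{r-1}$, and let $\xi_r$ be the first coordinate of $u'$. If $r$ is odd, take $(r+1)/2$ new nodes with coordinates $\xi_0,\dots,\xi_r$, where $\xi_r$ is the first coordinate of a node joined vertically to $u'$. In both cases $\xi_r=1$. Use disjoint paths to impose

$$\xi_j=m\xi_{j-1}\quad(0<j<r),\qquad \xi_r=\sum_{j<r}c_j\xi_j.$$

This adds $O(q^{1/r})$ nodes, all uniquely determined, with $\xi_0=1/q$.

Doing this for every prime $q\le x$ gives a rigid potential on a member of $\mathcal K_r$ with $O(x^{1+1/r}/\log x)$ nodes. In its primitive form, $p_{u'}-p_u$ is divisible by all these primes. Hence $\log\nu=\Omega(x)$, and $x$ can be taken of order $(n\log n)^{r/(r+1)}$.

(b) *Upper bound.* Let $D\in\mathcal K_r$ be a core of a rigid potential $p$. If $u$ or $u'$ is not a node of $D$, or if $p_u=p_{u'}$, then (4) permits only one $\{u,u'\}$-bridge. The example of Sec. VIII then gives a polynomial bound.

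Otherwise normalize $p$ so that $p_u=0$ and $p_{u'}$ has coprime integer coordinates. By Lemma 8, applied to $u,u'$ and one further node at a time, all coordinates of $p$ have size $n^{O(1)}$. It remains to bound their common denominator.

Consider a component $C$ with $n_C$ nodes. Its bridge has $O(n_C)$ edges. Identifying $T\cup\{u,u'\}$ turns the bridge into a forest plus one node, which is series-parallel. By Lemma 2(c), the conditions on $T\cup\{u,u'\}$ are integer equations with coefficients $O(n_C)$. By rigidity they determine the $2|T|$ coordinates of $T$ from $p_u$ and $p_{u'}$.

In case (i), Cramer's rule gives these coordinates a common denominator $\delta_C=O(n_C^r)$. In case (ii), apply Lemma 2(c) to the bridge without $u'$, and then add the equation of the edge to $u'$, if there is one. A nonsingular square subsystem either contains this equation, whose coefficients are $0,\pm1$, or is homogeneous and gives $p|_T=0$. So again $\delta_C=O(n_C^r)$. By Lemma 2(a) and (b), $\delta_Cp$ is integer on all of $C$.

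The numbers $\delta_C\le x$ divide $\operatorname{lcm}(1,\dots,\lfloor x\rfloor)$, whose logarithm is $O(x)$. A component with $\delta_C>x$ has $\Omega(x^{1/r})$ nodes, so there are $O(nx^{-1/r})$ of them. The logarithm of the common denominator is therefore

$$O\big(x+nx^{-1/r}\log n\big).$$

Take $x=(n\log n)^{r/(r+1)}$. ∎

The case $r=1$ attains the lower bound of Theorem 3, up to the constant in the exponent. Letting $r$ grow shows that the $\varepsilon$ of Theorem 2 must depend on the class. We do not know whether exponents other than $r/(r+1)$ occur in the intermediate range.
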